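\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rmk}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\Wig}{\mathcal{W}}
\newcommand{\Non}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\curl}{curl}

\title{Viscosity Estimation for the Stochastic Navier-Stokes Equations without Resolving the Viscous Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the viscosity $\nu$ of a randomly forced periodic flow from the first $N$ Fourier modes of one trajectory on a fixed time interval. We determine the minimax rate jointly in $N$ and $\nu\in[0,1]$, the Euler equations included. The viscosity can be found with vanishing relative error if and only if $N\gg\nu^{-2/3}$ in two dimensions and $N\gg\nu^{-6/7}$ in three. Resolving the viscous scale would take $\nu^{-1}$ and $\nu^{-3/2}$ modes. For under-resolved data the nonlinearity is not a perturbation, and our estimator has a mixed normal limit whose variance is given by the Lagrangian stretching of the flow.
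\end{abstract}

\section{Introduction}

In a parabolic stochastic partial differential equation (SPDE), the coefficient of the leading operator can often be read off exactly from one trajectory on a finite time interval. High Fourier modes relax quickly, so each of them behaves like an ergodic process observed for a long time. The resulting spectral method was introduced for linear equations in \cite{HKR,HR}; see \cite{Cia} for a survey.

Cialenco and Glatt-Holtz \cite{CG} carried the method over to the 2D Navier-Stokes equations. They split the solution into the solution of the stochastic Stokes system and a smoother residual, and showed that the residual does not affect consistency. This splitting has become the standard tool for nonlinear models. It has been applied to reaction-diffusion systems \cite{PS}, to local measurements \cite{ACP} and to the primitive equations \cite{CHL}. For fluid equations in two or three dimensions, the spectral central limit theorems in these works concern estimators which require the nonlinear term of the full solution. Viscosity estimation over long times is studied in \cite{NS}, and deterministic identifiability in \cite{MSW}. Minimax lower bounds are known for linear equations \cite{PR}, and for reaction terms when the diffusivity is small and known \cite{GR}.

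In these results on nonlinear equations the unknown viscosity is fixed while the amount of data grows. If $K$ is the largest observed wavenumber, the spectral theory thus operates in the regime $\nu K^2\gg1$. The geophysical flows which motivated \cite{CG} are observed in the opposite regime $\nu K^2\ll1$. There no observed mode has time to relax, advection dominates dissipation, and the splitting is false. We ask whether such data still determine $\nu$, and how many modes are needed.

We consider, on the torus $\Tor^d$ with $d\in\{2,3\}$,
\begin{equation}\label{eq:NSE}
dU+\big((U\cdot\nabla)U-\nu\Delta U+\nabla P\big)dt=\sigma dW,\qquad \nabla\cdot U=0,\qquad U(0)=U_0 .
\end{equation}
The noise is that of \cite{CG}: $\sigma=A^{-\gamma}$, where $A$ is the Stokes operator, and $W$ is a cylindrical Brownian motion. Throughout,
\begin{equation}\label{eq:hyp}
\nu\in[0,1],\qquad \gamma>\tfrac12+\tfrac{3d}4,\qquad U_0\text{ is smooth and deterministic}.
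\end{equation}
The data are the $N\asymp K^d$ modes with $|k|\le K$ on a fixed interval $[0,T]$. Put
\begin{equation}\label{eq:rate}
\eps_K(\nu)=K^{-2-d/2}\sqrt{1+\nu K^2}.
\end{equation}
For $d=2$ this is of order $N^{-3/2}+\sqrt\nu/N$. Our results, stated precisely in Section~\ref{sec:results}, are as follows.

\begin{Thm}\label{thm:basic}
Assume \eqref{eq:hyp}.
\begin{itemize}
\item[(i)] An explicit estimator $\nu_K^*$, computed from the observed modes alone, has error of order $\eps_K(\nu)$. Normalized by an observable factor, the error is asymptotically standard normal, uniformly in $\nu\in[0,1]$.
\item[(ii)] The rate $\eps_K(\nu)$ is locally minimax at every $\nu$, which may depend on $K$.
\item[(iii)] The viscosity can be estimated with vanishing relative error, and the flow can be distinguished from an Euler flow, if and only if $N\gg\nu^{-2d/(d+4)}$.
\item[(iv)] If $d=2$ and $\nu N\to0$, the two computable estimators of \cite{CG} measure a random eddy viscosity of order $1/N$ in place of $\nu$. It is strictly negative for one of them and strictly positive for the other.
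\end{itemize}
\end{Thm}

No global regularity is assumed in three dimensions.

The rate \eqref{eq:rate} is easy to guess from the linear equation. At the threshold in (iii), however, the advection term exceeds the viscous term by a factor $K^{1+d/2}$ on the highest observed modes. This creates two difficulties.

First, the Stokes system no longer describes the small scales. We prove instead a pathwise law of large numbers: the rescaled energy distribution in phase space converges to the solution of a transport equation driven by the Euler flow. The characteristics of this equation are known from short-wave stability theory \cite{FV,LH} and from rapid distortion models of turbulence \cite{DLNZ}. We use Wigner measures \cite{GMMP}, which were applied to deterministic fluids in \cite{BGK}.

Second, the observed process is not Markov and its likelihood is not explicit. It is strongly coupled to the hidden modes, which could conceivably leak much more information about $\nu$. We exclude this by constructing two flows with different viscosities and identical observations. Matching low modes by a Girsanov shift is an idea from the ergodic theory of SPDEs \cite{EMS}. Its direct use loses a factor $K$ at the edge of the observed band. We avoid the loss with an auxiliary equation, designed so that advection enters the shift only through a commutator.

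Section~\ref{sec:setting} contains the mathematical setting. In Section~\ref{sec:results} we derive the estimator and state the main results, and Section~\ref{sec:proofs} proves them.

\section{Mathematical Setting}\label{sec:setting}

\subsection{The Equation and the Nonlinear Term}

We give $\Tor^d=(\mathbb R/2\pi\mathbb Z)^d$ its normalized Lebesgue measure, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. Let $H$ be the space of real, mean zero, divergence free fields, with orthogonal projector $P_H$. Set
\[
A=-\Delta,\qquad \Lambda=A^{1/2},\qquad B(v,w)=P_H(v\cdot\nabla w),\qquad B(v)=B(v,v).
\]
The space $H^q\subset H$ has norm $\|v\|_q=\|\Lambda^qv\|$. We denote by $P_L$ the projection onto the modes $|k|\le L$, and put $Q_L=I-P_L$ and $U^L=P_LU$.

Let $r=2\gamma$, so that $\sigma=\Lambda^{-r}$ and $r>1+3d/2\ge 2+d$. Fix $q$ with
\[
1+d/2<q<r-1-d/2 .
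\]
Then $\sigma W$ has continuous paths in $H^{q+1}\subset C^2$. The norm $\|v\|_*=\sum_k|k||\hat v_k|$ controls $\|\nabla v\|_{L^\infty}$ and is controlled by $\|v\|_{q'}$ for every $q'>1+d/2$.

\begin{Lem}\label{lem:B}
Let $v,w\in H^q$ and $L>0$.
\begin{itemize}
\item[(i)] $\langle B(v,w),w\rangle=0$, $\ \|B(v,w)\|\le\|v\|\|w\|_*$, and $\|P_LB(v,w)\|\le CL^{1+d/2}\|v\|\|w\|$.
\item[(ii)] $B(v,w)+B(w,v)=v\cdot\nabla w+\mathcal R(w\cdot\nabla v)$, where $\mathcal R=2P_H-I$.
\item[(iii)] If $m_L$ is the Fourier multiplier $\min(|k|/L,1)^r$, then
\[
|\langle B(v),m_L^2v\rangle|\le C\|v\|_*\|m_Lv\|^2 .
\]
\end{itemize}
\end{Lem}

\begin{proof}
The first two claims in (i) are standard. The third holds because the $k$th coefficient of $\nabla\cdot(v\otimes w)$ is at most $|k|\|v\|\|w\|$. Part (ii) holds because $v\cdot\nabla w-w\cdot\nabla v$ belongs to $H$.

For (iii), write $m=m_L$. By (i), $\langle B(v),m^2v\rangle=\langle[m,v\cdot\nabla]v,mv\rangle$. By Young's convolution inequality it suffices to check that
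\[
|m(l+j)-m(j)|\,|j|\le C\big(|l|m(j)+|j|m(l)\big).
\]
If $|l|\le|j|/2$, this follows from $|\nabla m(\xi)|\le r\,m(\xi)/|\xi|$. Otherwise $|j|,|l+j|\le3|l|$, and so $m(j)+m(l+j)\le Cm(l)$.
\end{proof}

\subsection{Existence, Uniqueness and the Inviscid Limit}

For $\nu\in[0,1]$ and $Z\in C([0,\infty);H^{q+1})$ with $Z(0)=0$, consider
\begin{equation}\label{eq:path}
U(t)+\int_0^t\big(\nu AU+B(U)\big)ds=U_0+Z(t).
\end{equation}
Equation \eqref{eq:NSE} is the case $Z=\sigma W$. The following is the classical theory \cite[Chapter 3]{MB} after a change of variables; see also \cite{GV}.

\begin{Prop}\label{prop:wp}
Equation \eqref{eq:path} has a unique maximal solution $U=\Psi(\nu,Z)\in C([0,\tau);H^q)$, where $\tau=\tau(\nu,Z)>0$. It is non-anticipating in $Z$. Moreover:
\begin{itemize}
\item[(i)] If $\tau<\infty$, then $\int_0^\tau\|\nabla U\|_{L^\infty}dt=\infty$. If $d=2$, then $\tau=\infty$.
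\item[(ii)] Let $\nu_n\to\nu$, let $Z_n\to Z$ locally uniformly in $H^{q+1}$, and let $t<\tau$. For large $n$ the solutions $U_n=\Psi(\nu_n,Z_n)$ exist on $[0,t]$ and are bounded in $C([0,t];H^q)$, and $\sup_{[0,t]}\|U_n-U\|_*\to0$.
\item[(iii)] $\Prb(\tau(\nu,\sigma W)>T)>0$.
\end{itemize}
\end{Prop}

\begin{proof}
Put $V=U-Z$. We use the commutator estimate of \cite{KP} for $B(U,V)$, the bound $\|B(U,Z)\|_q\le C\|U\|_q\|Z\|_{q+1}$, and the dissipation to absorb $\nu AZ$. On bounded intervals, and uniformly in $\nu$, this gives
\begin{equation}\label{eq:Hq}
\frac d{dt}\|V\|_q^2\le C_Z\big(1+\|\nabla U\|_{L^\infty}\big)\big(1+\|V\|_q^2\big),
\end{equation}
where $C_Z$ depends only on $\sup\|Z\|_{q+1}$. Local well-posedness and the continuation criterion follow as in \cite{MB}.

For $d=2$, let $Z_\nu(t)=Z(t)-\nu\int_0^tAe^{-\nu(t-s)A}Z(s)ds$, which is continuous in $C^2$. Then $\omega=\curl(U-Z_\nu)$ solves $\partial_t\omega+U\cdot\nabla\omega-\nu\Delta\omega=-U\cdot\nabla\curl Z_\nu$. The maximum principle and Gronwall's lemma bound $\|\curl U\|_{L^\infty}$. The inequality $\|\nabla U\|_{L^\infty}\le C(1+\|\curl U\|_{L^\infty})\log(e+\|U\|_q)$ then closes \eqref{eq:Hq}.

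For (ii), as long as $\|\nabla U_n\|_{L^\infty}\le1+\sup_{[0,t]}\|\nabla U\|_{L^\infty}$, estimate \eqref{eq:Hq} bounds $\|U_n\|_q$. The $L^2$ energy estimate then gives $\|U_n-U\|\le C(|\nu_n-\nu|+\sup\|Z_n-Z\|_{q+1})$. Interpolation and a continuity argument conclude.

By (ii), the set $\{Z:\tau(\nu,Z)>T\}$ is open. It contains $Z(t)=t(\nu AU_0+B(U_0))$, for which $U\equiv U_0$. The law of $\sigma W$ has full support, so (iii) follows.
\end{proof}

\subsection{A Limit Theorem}

We need a form of the stable martingale central limit theorem \cite{JS}, and include its short proof. The filtration is that of $W$.

\begin{Lem}\label{lem:clt}
Let $F_K$ be predictable $H$-valued processes. Suppose that, in probability, $\int_0^T\|F_K\|^2dt\to J<\infty$ and $\int_0^T\|P_LF_K\|^2dt\to0$ for each $L$. Then
\[
\Big(\int_0^T\langle F_K,dW\rangle,\int_0^T\|F_K\|^2dt\Big)\overset d\longrightarrow(J^{1/2}\eta,J),
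\]
where $\eta$ is standard normal and independent of $J$.
\end{Lem}

\begin{proof}
Let $F_K^R$ be $F_K$ set to zero once $\int_0^t\|F_K\|^2ds$ reaches $R$. For $y\in\mathbb R$ put $\mathcal E(F)=\exp(iy\int_0^T\langle F,dW\rangle+\frac{y^2}2\int_0^T\|F\|^2dt)$.

Let $X$ be a bounded function of $P_LW$. The process $Q_LW$ remains a Brownian motion when the path of $P_LW$ is added to the initial $\sigma$-field, so $\E[X\mathcal E(Q_LF_K^R)]=\E X$. The difference $\mathcal E(Q_LF^R_K)-\mathcal E(F^R_K)$ is bounded and tends to zero in probability. Hence $\E[X\mathcal E(F_K^R)]\to\E X$. By density this holds for every bounded function $X$ of $W$. Take $X=f(J)e^{-y^2J/2}1_{\{J<R\}}$ with $f$ bounded, and let $R\to\infty$.
\end{proof}

\section{An Estimator for $\nu$: Derivation and the Main Results}\label{sec:results}

The data are the path $(U^K(t))_{t\le T}$, whose law we denote by $\Prb^K_\nu$. If $d=3$ and $\tau\le T$, we allow the data to be \emph{any} continuous $P_KH$-valued process which equals $U^K$ before $\tau$, for instance the projection of a weak continuation. We keep the notation $U^K$. Fix $\ell>0$ and define the observable time
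\begin{equation}\label{eq:TK}
T_K=\begin{cases}T,&d=2,\\ T\wedge\inf\big\{t:\int_0^t(1+\|\nabla U^K\|_{L^\infty})ds\ge\ell\big\},&d=3.\end{cases}
\end{equation}

The formal maximum likelihood estimator of \cite{CG} involves the unobserved term $P_KB(U)$. Replacing this term by $P_KB(U^K)$, or by zero, gives the two computable estimators of that paper. With a free parameter $\alpha>\gamma-1$ they are
\[
\check\nu_K=-\frac{\int_0^T\langle A^{1+2\alpha}U^K,dU^K+B(U^K)dt\rangle}{\int_0^T\|A^{1+\alpha}U^K\|^2dt},\qquad
\hat\nu_K=-\frac{\int_0^T\langle A^{1+2\alpha}U^K,dU^K\rangle}{\int_0^T\|A^{1+\alpha}U^K\|^2dt}.
\]
Large eddies carry energy across the sphere $|k|=K$, and $\check\nu_K$ mistakes this flux for dissipation. Well inside the sphere, however, a hidden mode can act only together with a second high mode. We therefore use all the data to compute the nonlinear term, and run the regression on a smaller band. Fix $\kappa\in(0,1)$ and set
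\begin{equation}\label{eq:est}
\begin{split}
I_K&=\int_0^{T_K}\|A^{1+\gamma}U^{\kappa K}\|^2dt,\\
\nu_K^*&=-\frac1{I_K}\int_0^{T_K}\langle A^{1+2\gamma}U^{\kappa K},dU^{\kappa K}+B(U^K)dt\rangle .
\end{split}
\end{equation}
The It\^o integral here equals $\frac12\big[\|A^{1/2+\gamma}U^{\kappa K}\|^2\big]_0^{T_K}-\frac12T_K\tr(AP_{\kappa K})$. We take this as its definition, so that $\nu_K^*$ is a function of the observed path.

We next describe the limiting variance. Let $K\to\infty$ along any sequence, and let the true viscosity $\nu_K\in[0,1]$ satisfy
\begin{equation}\label{eq:regime}
\nu_K\to\nu_\infty,\qquad\nu_KK^2\to\mu\in[0,\infty].
\end{equation}
Let $u=\Psi(\nu_\infty,\sigma W)$, and define $T_*$ by \eqref{eq:TK} with $u$ in place of $U^K$. By Proposition~\ref{prop:wp}(i), $0<T_*<\tau(\nu_\infty,\sigma W)$. If $\mu<\infty$, then $u$ is the stochastic Euler flow. Write
\[
(\nabla u)_{ij}=\partial_ju_i,\qquad \Pi(\xi)=I-\xi\xi^\top/|\xi|^2,\qquad M_u=(2\Pi(\xi)-I)\nabla u .
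\]
For $\mu<\infty$, consider the equations for the position, wave vector and amplitude of a wave packet:
\begin{equation}\label{eq:rays}
\dot x=u(t,x),\qquad\dot\xi=-(\nabla u)^\top\xi,\qquad\dot b=-(M_u+\mu|\xi|^2)b .
\end{equation}
Let $(x_s,\xi_s)$ be the ray which reaches $(x,\xi)$ at time $t$, and let $G_{t,s}$ be the matrix which maps $b(s)$ to $b(t)$ along it. Define
\begin{equation}\label{eq:rho}
\rho_t(x,\xi)=\int_0^t|\xi_s|^{-2r}\,G_{t,s}\Pi(\xi_s)G_{t,s}^\top\,ds .
\end{equation}
For $0<t\le T_*$ we have $0<\tr\rho_t\le C(\omega)|\xi|^{-2r}$. Hence
\[
J=\begin{cases}\displaystyle(1+\mu)\int_0^{T_*}\!\!\int_{\Tor^d}\int_{|\xi|\le\kappa}|\xi|^{2r+4}\tr\rho_t\,d\xi\,dx\,dt,&\mu<\infty,\\[3mm]
\displaystyle\frac{(d-1)T_*}2\int_{|\xi|\le\kappa}|\xi|^2d\xi,&\mu=\infty,\end{cases}
\]
is almost surely positive and finite.

\begin{Thm}\label{thm:main}
Assume \eqref{eq:hyp}, and let $\eta$ be a standard normal variable independent of $W$.
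\begin{itemize}
\item[(i)] Under \eqref{eq:regime}, $\eps_K(\nu_K)^2I_K\to J$ in probability, and
\[
\eps_K(\nu_K)^{-1}(\nu_K^*-\nu_K)\overset d\longrightarrow J^{-1/2}\eta .
\]
\item[(ii)] Uniformly in the viscosity,
\begin{gather*}
\lim_{K\to\infty}\ \sup_{\nu\in[0,1]}\ \sup_{y\in\mathbb R}\big|\Prb^K_\nu\big(I_K^{1/2}(\nu_K^*-\nu)\le y\big)-\Prb(\eta\le y)\big|=0,\\
\lim_{h\to\infty}\ \limsup_{K\to\infty}\ \sup_{\nu\in[0,1]}\Prb^K_\nu\big(|\nu_K^*-\nu|>h\eps_K(\nu)\big)=0 .
\end{gather*}
\item[(iii)] For each $h>0$ there is $c_h>0$ such that, for all large $K$ and all $0\le\nu<\nu'\le1$ with $\nu'-\nu\le h\eps_K(\nu)$,
\[
\sup_E|\Prb_\nu^K(E)-\Prb^K_{\nu'}(E)|\le1-c_h .
\]
Consequently, under one of these two laws, any estimator has an error of at least $(\nu'-\nu)/2$ with probability at least $c_h/2$.
\end{itemize}
\end{Thm}

\begin{Cor}\label{cor:threshold}
For $\nu_K\in(0,1/2]$ the following are equivalent.
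\begin{itemize}
\item[(a)] $\nu_KK^{2+d/2}\to\infty$, that is, $N\nu_K^{2d/(d+4)}\to\infty$.
\item[(b)] Some estimators have relative error tending to zero in probability, uniformly over $\nu\in[\nu_K,1]$.
\item[(c)] Some tests of $\nu=0$ against $\nu\in[\nu_K,1]$ have both error probabilities tending to zero uniformly.
\end{itemize}
\end{Cor}

For the last result, let $d=2$ and let $\varphi_{s,t}$ be the Lagrangian flow of the Euler solution from time $s$ to time $t$. Put
\[
\Gamma(t)=\frac1{2\pi}\int_0^t\int_{\Tor^2}\int_{S^1}|\nabla\varphi_{s,t}(x)^\top e|^{2-4\gamma}\,de\,dx\,ds,\qquad
\Xi=\frac{\Gamma(T)-T}{\int_0^T\Gamma(t)dt}.
\]

\begin{Thm}\label{thm:eddy}
Assume \eqref{eq:hyp}, $d=2$, $\alpha>\gamma-1$ and $\nu_KK^2\to0$. Then $\Xi>0$ almost surely and, in probability,
\[
K^2\hat\nu_K\to-\frac{3+2(\alpha-\gamma)}{4(1+\alpha-\gamma)}\,\Xi,\qquad
K^2\check\nu_K\to\frac{3+2(\alpha-\gamma)}{4(\gamma-1)}\,\Xi .
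\]
\end{Thm}

Thus, for $\nu^{-2/3}\ll N\ll\nu^{-1}$, the same data give $\hat\nu_K/\nu\to-\infty$, $\check\nu_K/\nu\to+\infty$ and $\nu_K^*/\nu\to1$. Eddy viscosities generated by a spectral cutoff were studied through closure approximations by Kraichnan \cite{Kr}.

\section{Proofs of the Main Theorems}\label{sec:proofs}

We first bound the spectrum uniformly in $\nu$ and then identify its limit. This yields asymptotic normality. The lower bound uses only the spectral bounds.

\subsection{Spectral Bounds Uniform in the Viscosity}

Let $U=\Psi(\nu,\sigma W)$. For $R>\|U_0\|_q$ put $\theta_R=T\wedge\inf\{t:\|U(t)\|_q\ge R\}$, so that $\theta_R<\tau$.

\begin{Lem}\label{lem:spec}
For $L>0$ and $p>-d$, with constants independent of $L$ and $\nu\in[0,1]$,
\begin{gather}
\E\sup_{t\le\theta_R}\|m_LU\|^2+(1+\nu L^2)\,\E\int_0^{\theta_R}\|Q_LU\|^2dt\le C_RL^{d-2r},\label{eq:spec1}\\
\E\sup_{t\le\theta_R}\|\Lambda^{r+p/2}U^L\|^2\le C_{R,p}L^{p+d},\label{eq:spec2}\\
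\E\int_0^{\theta_R}\big(\|\Lambda^rAU^L\|^2+L^{2r}\|AQ_LU\|^2\big)dt\le C_R\,\eps_L(\nu)^{-2}.\label{eq:spec3}
\end{gather}
Moreover $U\in C([0,\tau);H^{q+1})$ almost surely.
\end{Lem}

\begin{proof}
Estimate \eqref{eq:spec1} is trivial for $L\le1$. For $L\ge1$ and $m=m_L$, It\^o's formula gives
\[
d\|mU\|^2+2\nu\|\Lambda mU\|^2dt=\big(\tr(m^2\sigma^2)-2\langle B(U),m^2U\rangle\big)dt+2\langle\sigma m^2U,dW\rangle .
\]
Here $\|mU_0\|^2+\tr(m^2\sigma^2)\le CL^{d-2r}$ and $\|\sigma m^2U\|\le L^{-r}\|mU\|$. Up to $\theta_R$, Lemma~\ref{lem:B}(iii) bounds the nonlinear term by $C_R\|mU\|^2$. The Burkholder and Gronwall inequalities yield
\[
\E\sup_{t\le\theta_R}\|mU\|^2+\nu\E\int_0^{\theta_R}\|\Lambda mU\|^2dt\le C_RL^{d-2r},
\]
which implies \eqref{eq:spec1}. Summing over dyadic shells gives \eqref{eq:spec2} and \eqref{eq:spec3}; the sum over high shells converges because $2r>4+d$. Since $q+1<r-d/2$, the dyadic series for $U$ converges almost surely in $C([0,\theta_R];H^{q+1})$. As $R$ and $T$ are arbitrary, the last claim follows.
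\end{proof}

\subsection{A Kinetic Equation for the Small Scales}\label{sec:kin}

In this subsection and the next we assume \eqref{eq:regime} and write $U=\Psi(\nu_K,\sigma W)$. Apply Proposition~\ref{prop:wp}(ii) on a random interval slightly longer than $[0,T_*]$. The integral in \eqref{eq:TK} has slope at least one, so almost surely
\begin{equation}\label{eq:conv}
T_K\to T_*,\qquad\sup_{t\le T_K}\big(\|U-u\|_*+\|U^K-u\|_*\big)\to0 .
\end{equation}
For the same reason, $\lim_{R\to\infty}\limsup_K\Prb(\theta_R<T_K)=0$. The bounds of Lemma~\ref{lem:spec} therefore hold in probability on $[0,T_K]$. We may also replace $T_K$ by the stopping time $T_K\wedge\theta_K<\tau$, which almost surely equals $T_K$ for large $K$. In particular the variables
\[
X_K=K^{2r-d}\sup_{t\le T_K}\|m_KU\|^2
\]
are bounded in probability, and $K^{2r-d}\|Q_{cK}U\|^2\le c^{-2r}X_K$ on $[0,T_K]$ for $c\le1$.

Let $\mathcal S$ be the class of finite sums $a(x,\xi)=\sum_ne^{in\cdot x}a_n(\xi)$ with $a_n\in C_c^\infty(\mathbb R^d\setminus0;\mathbb C^{d\times d})$. Put
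\[
\Op(a)f=\sum_ka(x,k/K)\hat f_ke^{ik\cdot x}.
\]
Directly from the definition, $\|\Op(a)\|\le\sum_n\sup|a_n|$. Also $\Op(a)\Op(b)-\Op(ab)$ and $\Op(a)^*-\Op(a^*)$ have norm $O(1/K)$. The symbol $(a^*a)^j$ has at most $(C_aj)^d$ terms, so $\|\Op(a)\|^{2j}\le(C_aj)^d\sup|a|^{2j}+O(1/K)$. Letting $K\to\infty$ and then $j\to\infty$ gives
\begin{equation}\label{eq:opnorm}
\limsup_K\|\Op(a)\|\le\sup|a| .
\end{equation}
Define
\begin{align*}
\Wig_K(f,a)&=K^{2r-d}\langle\Op(a)f,f\rangle,\\
\Non_K(f,a)&=-K^{2r-d}\big(\langle\Op(a)B(f),f\rangle+\langle\Op(a)f,B(f)\rangle\big),\\
\mathcal L_va&=v\cdot\nabla_xa-\big((\nabla v)^\top\xi\big)\cdot\nabla_\xi a-M_v^\top a-aM_v .
\end{align*}

\begin{Lem}\label{lem:transport}
Let $a\in\mathcal S$ vanish for $|\xi|\le3c$, where $0<c\le1$, and let $L\ge0$. Suppose that $cK\ge L$, and that $cK\ge|n|$ for all frequencies $n$ of $a$. Then, for $f\in H^q$ and $v\in P_LH$,
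\[
|\Non_K(f,a)-\Wig_K(f,\mathcal L_va)|\le\Big(C_a\|f-v\|_*+\frac{C_{a,L}}K\|v\|_*\Big)K^{2r-d}\|Q_{cK}f\|^2 .
\]
In particular, taking $v=0$,
\begin{equation}\label{eq:Nbound}
|\Non_K(f,a)|\le C_a\|f\|_*K^{2r-d}\|Q_{cK}f\|^2 .
\end{equation}
\end{Lem}

\begin{proof}
Write $f=f_1+w$ with $w=Q_{cK}f$. Since $\Op(a)=Q_{2cK}\Op(a)Q_{2cK}$, the term $B(f_1)$ does not contribute. The term $B(w)$ is acceptable because $\|B(w)\|\le\|w\|\|f-v\|_*$. By Lemma~\ref{lem:B}(ii), the mixed terms contribute $K^{2r-d}\langle\mathcal C(f_1)w,w\rangle$, where
\[
\mathcal C(g)=[g\cdot\nabla,\Op(a)]-\Op(a)\mathcal R\,\nabla g-(\nabla g)^\top\mathcal R\Op(a)
\]
and $\nabla g$ acts by multiplication. This operator is linear in $g$.

Take $g=be^{il\cdot x}$ with $b\cdot l=0$, $l\ne0$, and $a=e^{in\cdot x}a_n$. The commutator shifts the frequency $k$ to $k+l+n$ and multiplies its coefficient by
\[
i(b\cdot n)\,a_n(k/K)+i(b\cdot k)\big(a_n(k/K)-a_n((k+l)/K)\big).
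\]
If either $k/K$ or $(k+l)/K$ lies in the support of $a_n$, then $|b\cdot k|=|b\cdot(k+l)|\le C_aK|b|$. So the commutator has norm at most $C_a|b||l|$. By Taylor's formula it differs from $\Op(g\cdot\nabla_xa-((\nabla g)^\top\xi)\cdot\nabla_\xi a)$ by at most $C_a|b||l|^2/K$.

The multiplier $\mathcal R$ has symbol $2\Pi-I$. Hence the other two terms of $\mathcal C(g)$ have norm at most $C_a|b||l|$, and they equal $-\Op(aM_g+M_g^\top a)$ up to an error of the same form. Summing over $l$ and $n$, we get
\[
\|\mathcal C(f_1-v)\|\le C_a\|f-v\|_*,\qquad\|\mathcal C(v)-\Op(\mathcal L_va)\|\le C_{a,L}\|v\|_*/K .
\]
Finally $\Wig_K(w,\mathcal L_va)=\Wig_K(f,\mathcal L_va)$, and the lemma follows.
\end{proof}

Put $\mathcal Q(a)=\iint|\xi|^{-2r}\tr(a\Pi)\,d\xi\,dx$ and $a^K=\sum_ne^{in\cdot x}(|\xi|^2+|\xi+n/K|^2)a_n$. For $a\in\mathcal S$ and $t\le T_K$, It\^o's formula gives
\begin{equation}\label{eq:ito}
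\Wig_K(U(t),a)=\int_0^t\big(\Non_K(U,a)-\nu_KK^2\Wig_K(U,a^K)\big)ds+t\mathcal Q(a)+e_K(t,a),
\end{equation}
where $\sup_{t\le T_K}|e_K(t,a)|\to0$ in probability. Indeed, the It\^o correction is $t$ times a Riemann sum for $\mathcal Q(a)$. The initial term tends to zero because $U_0$ is smooth. The martingale term has quadratic variation at most
\[
C_aK^{4r-2d}K^{-2r}\int_0^{T_K}\|Q_{cK}U\|^2dt\le C_aK^{-d}X_K .
\]
From now on we write $\rho_t(a)=\iint\tr(a\rho_t)\,d\xi\,dx$.

\begin{Prop}\label{prop:kin}
If $\mu<\infty$ and $a\in\mathcal S$, then $\Wig_K(U(t\wedge T_K),a)\to\rho_{t\wedge T_*}(a)$ uniformly in $t$, in probability. Moreover, for $t\le T_*$,
\begin{equation}\label{eq:kin}
\rho_t(a)=\int_0^t\rho_s\big(\mathcal L_ua-2\mu|\xi|^2a\big)ds+t\mathcal Q(a).
\end{equation}
\end{Prop}

\begin{proof}
Choose a countable set $\mathcal S_0\subset\mathcal S$ such that every symbol in $C^1_c(\Tor^d\times(\mathbb R^d\setminus0))$ is a $C^1$ limit of elements of $\mathcal S_0$ supported in a fixed compact set. Passing to a subsequence, we may assume that almost surely $e_K(\cdot,a)\to0$ uniformly for each $a\in\mathcal S_0$. Since $X_K$ is bounded in probability, it suffices to prove convergence, for almost every $\omega$, along each subsequence on which $X_K(\omega)$ is bounded. Fix such an $\omega$ and such a subsequence.

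By \eqref{eq:Nbound} and \eqref{eq:ito}, for $a\in\mathcal S_0$ the functions $t\mapsto\Wig_K(U(t\wedge T_K),a)$ are uniformly Lipschitz up to a vanishing error. Along a further subsequence they all converge uniformly. By \eqref{eq:opnorm} the convergence extends to $\mathcal S$. The same bound shows that the limits have the form $\tilde\rho_{t\wedge T_*}(a)$, where the $\tilde\rho_t$ are matrix-valued Radon measures whose mass on compact sets is bounded uniformly in $t$.

In \eqref{eq:ito}, apply Lemma~\ref{lem:transport} with $v=P_Lu(s)$. Let $K\to\infty$, using \eqref{eq:conv}, and then let $L\to\infty$. Since $\mathcal L_{P_Lu}a\to\mathcal L_ua$ uniformly, $\tilde\rho$ satisfies \eqref{eq:kin} for $a\in\mathcal S_0$, and hence for $a\in C_c^1$. As usual, the identity extends to compactly supported $C^1$ symbols depending on $s$, with $\partial_sa$ added to the integrand.

Fix $t\le T_*$ and $a\in\mathcal S$, and define $\bar a$ by $\bar a(s,x_s,\xi_s)=G_{t,s}^\top a(x,\xi)G_{t,s}$. By Lemma~\ref{lem:spec}, $u$ is continuous in time with values in $C^2$. So $\bar a$ is $C^1$, and it has compact support. By \eqref{eq:rays},
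\[
\partial_s\bar a+\mathcal L_u\bar a-2\mu|\xi|^2\bar a=0 .
\]
Therefore $\tilde\rho_t(a)=\int_0^t\mathcal Q(\bar a(s))ds$. The ray flow preserves $dx\,d\xi$, so this equals $\rho_t(a)$ by \eqref{eq:rho}. Thus the limit does not depend on the subsequence.
\end{proof}

\begin{Cor}\label{cor:sharp}
Let $\mu<\infty$, $p>-d$, $\lambda>0$ and $a\in\mathcal S$. Uniformly in $t$, in probability,
\begin{align}
K^{-p-d}\|\Lambda^{r+p/2}U^{\lambda K}(t\wedge T_K)\|^2&\to\int_{\Tor^d}\int_{|\xi|\le\lambda}|\xi|^{2r+p}\tr\rho_{t\wedge T_*}\,d\xi\,dx,\label{eq:sharp1}\\
\Wig_K(U^K(t\wedge T_K),a)&\to\rho_{t\wedge T_*}\big(a1_{\{|\xi|\le1\}}\big).\label{eq:sharp2}
\end{align}
\end{Cor}

\begin{proof}
In \eqref{eq:sharp1}, the modes $|k|\le cK$ contribute $O(c^{p+d})$ in probability by \eqref{eq:spec2}. For the other modes, bound $|\xi|^{2r+p}1_{\{c<|\xi|\le\lambda\}}$ above and below by smooth scalar symbols and apply Proposition~\ref{prop:kin}.

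For \eqref{eq:sharp2}, use radial cutoffs to split $a$ into parts supported in $|\xi|<1$, in $|\xi|>1$ and in $||\xi|-1|<c$. Proposition~\ref{prop:kin} applies to the first part, and the second contributes zero. For large $K$ the third contributes at most $C_aK^{2r-d}\|Q_{(1-2c)K}U^K\|^2$. By \eqref{eq:sharp1}, this is negligible as $K\to\infty$ and then $c\to0$.
\end{proof}

\subsection{Asymptotic Normality}

We abbreviate $\eps_K=\eps_K(\nu_K)$.

\begin{Lem}\label{lem:info}
Under \eqref{eq:regime}, $\eps_K^2I_K\to J$ in probability.
\end{Lem}

\begin{proof}
For $\mu<\infty$ this follows from \eqref{eq:sharp1} with $p=4$ and $\lambda=\kappa$.

Let $\mu=\infty$. Take $0\le\phi\in C_c^\infty(\mathbb R^d\setminus0)$, and put $a=|\xi|^{2r+2}\phi(\xi)I$ and $y_K(t)=\Wig_K(U(t),a)\ge0$. By \eqref{eq:spec1} and \eqref{eq:Nbound}, the integrals of $y_K$ and of $|\Non_K(U,a)|$ over $[0,T_K]$ tend to zero in probability. So \eqref{eq:ito} gives, uniformly for $t\le T_K$,
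\[
y_K(t)+2\nu_KK^2\int_0^t\Wig_K(U,|\xi|^2a)ds=t\mathcal Q(a)+o_\Prb(1).
\]
The integral is nondecreasing, so $y_K(T_K)\le y_K(s)+(T_K-s)\mathcal Q(a)+o_\Prb(1)$. Averaging over $s\in[(1-\beta)T_K,T_K]$, with $\beta>0$ arbitrarily small, shows that $y_K(T_K)\to0$ in probability. Hence
\[
\eps_K^2\int_0^{T_K}\sum_k\phi(k/K)|k|^{2r+4}|\hat U_k|^2dt\to\frac{(d-1)T_*}2\int\phi(\xi)|\xi|^2d\xi .
\]
Let $\phi$ approximate $1_{\{c<|\xi|\le\kappa\}}$ from above and below. By \eqref{eq:spec3}, the contribution of the modes $|k|\le cK$ is of order $\eps_K^2/\eps_{cK}(\nu_K)^2\le c^{2+d}$ in probability. Let $c\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Put
\[
F_K=\eps_KA^{1+\gamma}U^{\kappa K}1_{[0,T_K]},\qquad D_K=\Lambda^rP_{\kappa K}\big(B(U)-B(U^K)\big).
\]
Inserting the equation for $U^{\kappa K}$ into \eqref{eq:est} gives
\[
\frac{\nu_K^*-\nu_K}{\eps_K}=\frac{-\int_0^{T_K}\langle F_K,dW\rangle+\int_0^{T_K}\langle F_K,D_K\rangle dt}{\int_0^{T_K}\|F_K\|^2dt}.
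\]
If $|l+j|\le\kappa K$ and one of $|l|,|j|$ exceeds $K$, then both exceed $(1-\kappa)K$. Thus $D_K=\Lambda^rP_{\kappa K}(B(w)-B(P_Kw))$ with $w=Q_{(1-\kappa)K}U$. By Lemma~\ref{lem:B}(i),
\[
\sup_{t\le T_K}\|D_K\|\le CK^{r+1+d/2}\sup_{t\le T_K}\|w\|^2\le CK^{1+3d/2-r}X_K .
\]
This tends to zero in probability by \eqref{eq:hyp}, so the second term of the numerator is negligible by the Cauchy-Schwarz inequality.

By Lemma~\ref{lem:info}, $\int\|F_K\|^2dt\to J$. Since $\eps_K\to0$, also $\int\|P_LF_K\|^2dt\to0$ for fixed $L$. Lemma~\ref{lem:clt} now gives (i), together with $I_K^{1/2}(\nu^*_K-\nu_K)\overset d\to\eta$. Every sequence $\nu_K$ in $[0,1]$ has a subsequence satisfying \eqref{eq:regime}, and (ii) follows.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Suppose the claim fails for some $h$. Then, along a sequence $K\to\infty$, there are viscosities $\nu=\nu_K$ and $\nu'=\nu'_K$ with $0<\nu'-\nu\le h\eps_K(\nu)$, and Borel sets $E_K$ of paths, such that
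\begin{equation}\label{eq:contra}
\Prb^K_\nu(E_K^c)\to0,\qquad\Prb^K_{\nu'}(E_K)\to0 .
\end{equation}
We may assume that $\nu$ and $\nu'$ tend to a common limit $\nu_\infty$. We shall shift the noise at bounded cost so that the flow with viscosity $\nu'$ reproduces the observations of $U=\Psi(\nu,\sigma W)$.

\emph{Step 1: Localization.} The event $\Omega_0=\{\tau(\nu_\infty,\sigma W)>T\}$ has probability $p_0>0$ by Proposition~\ref{prop:wp}(iii). Put
\[
F=(\nu'-\nu)\big(\|\Lambda^rAU^{2K}\|+K^r\|AQ_KU\|\big),\qquad
\vartheta=\theta_R\wedge\inf\Big\{t:\int_0^tF^2ds\ge R'\Big\}.
\]
By \eqref{eq:spec3}, $\E\int_0^{\theta_R}F^2dt\le C_Rh^2$. Using Proposition~\ref{prop:wp}(ii) and Markov's inequality, fix first $R$ and then $R'$ so that
\[
\liminf_K\Prb(\Omega_0\cap\{\vartheta=T\})\ge p_0/2 .
\]
Constants $C$ below may depend on $R$ and $R'$, but not on $K$ or $\omega$.

\emph{Step 2: An auxiliary equation.} Let $\chi$ be the Fourier multiplier $\min\{1,(2-|k|/K)_+\}$ and let $\psi=I-\chi$. Writing $\delta=\psi z$, we solve
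\begin{equation}\label{eq:aux}
\partial_tz+\nu'Az+B(U,\delta)+P_{4K}B(U,\chi z)+B(\delta,U+\delta)=-(\nu'-\nu)AQ_KU
\end{equation}
with $z(0)=0$. We have $\nu'>0$, and the forcing is continuous in $H^{q-1}$ by Lemma~\ref{lem:spec}. The terms involving $B$ are locally Lipschitz from $H^q$ to $H^{q-1}$. So the mild formulation gives a unique adapted solution $z\in C([0,\zeta);H^q)$, and $\|z\|_q$ is unbounded on $[0,\zeta)$ if $\zeta\le\vartheta$.

We estimate $z$ for $t<\vartheta\wedge\zeta$. Since $\langle B(U,z),z\rangle=0$,
\[
|\langle B(U,\delta)+P_{4K}B(U,\chi z),z\rangle|=|\langle Q_{4K}B(U,\chi z),z\rangle|\le\|U\|_*\|z\|^2 .
\]
The inequality holds because $|j|\le2K$ and $|l+j|>4K$ imply $|j|\le|l|$. Next, $\|B(\delta,U)\|\le\|U\|_*\|z\|$ and $\langle B(\delta),z\rangle=\langle\chi B(\delta),z\rangle$. Lemma~\ref{lem:B}(i) thus gives
\[
\frac12\frac d{dt}\|z\|^2\le C\|z\|^2+CK^{1+d/2}\|z\|^3+K^{-r}F\|z\| .
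\]
As long as $K^{1+d/2}\|z\|\le1$, Gronwall's lemma yields
\begin{equation}\label{eq:z}
\|z\|\le CK^{-r}.
\end{equation}
Since $r>1+d/2$, for large $K$ both inequalities persist on $[0,\vartheta\wedge\zeta)$.

\emph{Step 3: The shift.} Let $U'=U+\delta$, so that $P_KU'=P_KU$. Applying $\psi$ to \eqref{eq:aux}, we find
\[
dU'+(\nu'AU'+B(U'))dt=\sigma dW+g\,dt,
\]
where
\[
g=(\nu'-\nu)\chi AU+\chi B(\delta,U+\delta)+\big\{\chi B(U,\psi z)-\psi P_{4K}B(U,\chi z)\big\}.
\]
Estimating the two terms in braces separately would cost a factor $K$. Their difference, however, is the commutator $P_{4K}\big(\chi B(U,z)-B(U,\chi z)\big)$. For $k=l+j$ with $|k|\le4K$ we have $\hat U_l\cdot j=\hat U_l\cdot k$, and so
\[
|\chi(k)-\chi(j)|\,|\hat U_l\cdot j|\le4|l||\hat U_l| .
\]
The commutator therefore has norm at most $4\|U\|_*\|z\|$. By Step 2, $\|\chi B(\delta,U+\delta)\|\le C\|z\|$ as well.

Set $g=0$ from time $\vartheta\wedge\zeta$ on. As $g=P_{4K}g$, estimate \eqref{eq:z} gives $\|\Lambda^rg\|\le F+C$ before that time. We obtain the deterministic bounds
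\begin{equation}\label{eq:cost}
\int_0^T\|\Lambda^rg\|^2dt\le C,\qquad\sup_t\|g\|\le C(\nu'-\nu+K^{-r})\to0 .
\end{equation}

\emph{Step 4: Change of measure.} Let $W'=W+\int_0^\cdot\Lambda^rg\,dt$. By \eqref{eq:cost} and Girsanov's theorem, $W'$ is a cylindrical Brownian motion under an equivalent measure $\mathbb Q$, and $\E(d\Prb/d\mathbb Q)\le C$. By the Cauchy-Schwarz inequality, $\Prb(S)\le C\mathbb Q(S)^{1/2}$ for every event $S$.

Since $q+1<r$, interpolation in \eqref{eq:cost} shows that $\sigma W'\to\sigma W$ uniformly in $H^{q+1}$. By Proposition~\ref{prop:wp}(ii), almost surely on $\Omega_0$ we have $\tau(\nu',\sigma W')>T$ for large $K$. So the events
\[
\Omega_K=\{\vartheta=T,\ \tau(\nu',\sigma W')>T\}
\]
satisfy $\liminf_K\Prb(\Omega_K)\ge p_0/2$.

By uniqueness, $U'=\Psi(\nu',\sigma W')$ on $[0,\vartheta\wedge\zeta)$. On $\Omega_K$ it follows that $\|z\|_q\le\|U'-U\|_q+(2K)^q\|z\|$ stays bounded on this interval. Hence $\zeta>T$, and $P_K\Psi(\nu',\sigma W')=U^K$ on $[0,T]$. Consequently
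\begin{align*}
\Prb(\Omega_K)&\le\Prb^K_\nu(E_K^c)+\Prb\big(\tau(\nu',\sigma W')>T,\ P_K\Psi(\nu',\sigma W')\in E_K\big)\\
&\le\Prb^K_\nu(E_K^c)+C\,\Prb^K_{\nu'}(E_K)^{1/2}.
\end{align*}
The right side tends to zero by \eqref{eq:contra}, a contradiction. For the last assertion of (iii), take $E$ to be the set on which the estimator is less than $(\nu+\nu')/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
With $y=\nu K^{2+d/2}$ and $K\ge1$ we have $\eps_K(\nu)/\nu\le y^{-1}+y^{-1/2}$. If (a) holds, Theorem~\ref{thm:main}(ii) therefore gives (b) for $\nu_K^*$, and (c) for the test which rejects when $\nu_K^*>\nu_K/2$.

If (a) fails, then $\nu_K\le h\eps_K(0)\le h\eps_K(\nu_K)$ along a subsequence, for some $h$. Theorem~\ref{thm:main}(iii) rules out (b) when applied to the pair $(\nu_K,2\nu_K)$, and (c) when applied to $(0,\nu_K)$.
\end{proof}

\subsection{The Eddy Viscosity}

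\begin{proof}[Proof of Theorem~\ref{thm:eddy}]
Here $d=2$ and $\mu=0$. Let $S=\xi\cdot(\nabla u)\xi/|\xi|^2$, so that $\tr(\Pi M_u)=-S$ by incompressibility. System \eqref{eq:rays} preserves the relation $b\perp\xi$, and under it $\frac d{dt}\log|b|=S=-\frac d{dt}\log|\xi|$. Hence
\[
\rho_t(x,\xi)=\Pi(\xi)\,|\xi|^{-2}\int_0^t|\xi_s|^{2-2r}ds,\qquad\xi_s=\nabla\varphi_{s,t}(x_s)^\top\xi .
\]
So $\tr\rho_t$ is homogeneous of degree $-2r$ in $\xi$, and its average over $\Tor^2\times S^1$ is $\Gamma(t)$.

If a matrix $D$ has determinant one, the ellipse $\{|D\xi|\le1\}$ has area $\pi$, so $|De|^{-2}$ has average one over $S^1$. By Jensen's inequality, $|De|^{2-2r}$ has average at least one, with equality only for orthogonal $D$. Thus $\Gamma(T)\ge T$. Equality would make every $\nabla\varphi_{s,T}$ orthogonal. Then $\nabla u+(\nabla u)^\top=0$, and so $u=0$ on $[0,T]$, which has probability zero. Therefore $\Xi>0$.

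Put $p=2+4(\alpha-\gamma)>-2$, so that $A^{1+2\alpha}=\Lambda^{2r+p}$. By \eqref{eq:sharp1} and It\^o's formula, in probability,
\begin{align}
K^{-p-4}\int_0^T\|A^{1+\alpha}U^K\|^2dt&\to\frac{2\pi}{p+4}\int_0^T\Gamma\,dt,\label{eq:e1}\\
K^{-p-2}\int_0^T\langle A^{1+2\alpha}U^K,dU^K\rangle&\to\frac\pi{p+2}\big(\Gamma(T)-T\big).\label{eq:e2}
\end{align}
Hence $K^2\hat\nu_K\to-\frac{p+4}{2(p+2)}\Xi$, as claimed.

We turn to $\check\nu_K$. For a radial function $\phi(|\xi|)$,
\begin{equation}\label{eq:radial}
\tr\big(\rho_t\,\mathcal L_u(\phi I)\big)=-\big(|\xi|\phi'-2\phi\big)\,S\tr\rho_t .
\end{equation}
Let $\Sigma$ be the integral over $[0,T]$ of the average of $S\tr\rho_t$ on $\Tor^2\times S^1$. Taking $a=\phi I\in\mathcal S$ in \eqref{eq:kin} and integrating by parts in $|\xi|$ gives
\begin{equation}\label{eq:e3}
\Gamma(T)-T=-(2r-4)\Sigma .
\end{equation}
Choose $\phi_0\in C_c^\infty(0,\infty)$ with $\sum_{j\ge0}\phi_0(2^jy)=1$ for $0<y\le1$, and let $a^{(j)}=|\xi|^{2r+p}\phi_0(2^j|\xi|)I$. Then
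\[
K^{-p-2}\langle A^{1+2\alpha}U^K,B(U^K)\rangle=-\frac12\sum_{j\ge0}\Non_K(U^K,a^{(j)}).
\]
By scaling, $\Non_K(f,a^{(j)})=2^{-j(p+2)}\Non_{2^{-j}K}(f,a^{(0)})$. For symbols independent of $x$, \eqref{eq:Nbound} holds for every $K>0$. With \eqref{eq:spec1}, it bounds the expected supremum of the modulus of the $j$th term on $[0,\theta_R]$ by $C_R2^{-j(p+2)}$. We may therefore pass to the limit term by term.

Apply Lemma~\ref{lem:transport} with $f=U^K$ and $v=P_Lu$, use \eqref{eq:conv} and \eqref{eq:sharp2}, and let $L\to\infty$. This shows that $\Non_K(U^K(t),a^{(j)})\to\rho_t(1_{\{|\xi|\le1\}}\mathcal L_ua^{(j)})$ uniformly in $t$, in probability. Summing over $j$ and using \eqref{eq:radial} with $\phi=|\xi|^{2r+p}$, we obtain
\[
K^{-p-2}\int_0^T\langle A^{1+2\alpha}U^K,B(U^K)\rangle dt\to\frac{\pi(2r+p-2)}{p+2}\,\Sigma .
\]
Together with \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e3}, this gives $K^2\check\nu_K\to\frac{p+4}{4(r-2)}\Xi$, which is the stated limit.
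\end{proof}

\begin{Rmk}
For the linear equation, $\Gamma(t)$ would be replaced by $t$. The inequality $\Gamma(T)>T$ thus shows that, in the setting of Theorem~\ref{thm:eddy}, the residual in the splitting of \cite{CG} is of the same order as the linear part at frequency $K$. For fixed $\nu>0$ and $d=2$, on the other hand, $K^2(\nu_K^*-\nu)$ has limiting variance $4\nu/(\pi T\kappa^4)$. As $\kappa\uparrow1$ this approaches the best variance obtained in \cite{CG} with the full nonlinear term. That paper conjectures that $\check\nu_K$ is asymptotically normal for fixed $\nu$. We do not address this conjecture, but Theorem~\ref{thm:eddy} shows that it cannot hold uniformly in $\nu$.
\end{Rmk}

\begin{Rmk}
We have found the optimal rate but not the optimal constant. When $\mu<\infty$, rays can leave the observed band and return, and we expect them to bring back information which $\nu_K^*$ does not use. Our noise is smoother than in \cite{CG}, where $\gamma>1$ suffices, and we treat only periodic flows. The horizon $T$ is fixed, so the results do not describe statistically stationary turbulence.
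\end{Rmk}

\end{document}
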